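# FINITE-TIME CONVERGENCE WITHOUT MIXING: OPTIMAL SAMPLE COMPLEXITY OF MULTI-AGENT REINFORCEMENT LEARNING WITH AVERAGE REWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we show that decentralized multi-agent reinforcement learning (MARL) with average reward does not need an ergodic environment, and we determine what slow mixing costs. Hairi, Liu and Lu (2022) reach $\mathbb E\|\nabla J\|^2\le\epsilon+\mathcal O(\xi)$ with $\mathcal O(N^2\epsilon^{-2}\log(N/\epsilon))$ samples. Here $N$ is the number of agents, $\xi$ is the critic's approximation error, and the hidden constant grows at least linearly in the mixing time $\tau$. We replace mixing by a bound on the span of the value functions. For smooth policies, our decentralized algorithm reaches $\mathbb E\|\nabla J\|^2\le\epsilon$ from a single trajectory of length

$$\tilde{\mathcal O}\big(\epsilon^{-3/2}\min\{\tau,1/\epsilon\}^{3/2}\big).$$

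In particular, $\tilde{\mathcal O}(\epsilon^{-3})$ samples suffice even when $\tau=\infty$. The bound does not involve the numbers of agents, states, actions or parameters. We prove a lower bound that matches it, up to logarithmic factors, for every $\tau$.

## 1 INTRODUCTION

**1) Background and Motivations:** In cooperative MARL, networked agents with private actions and rewards seek a joint policy with a high long-run average reward $J(\theta)$. The finite-time guarantee of Hairi et al. (2022, Theorem 3) for this problem has two limitations that concern us here.

- First, it needs one mixing bound for all policies. This excludes periodic systems. It also does not follow from ergodicity of each policy, because the parameter space is not compact. In a large network, one slow subsystem makes the whole chain slow, however little it affects the reward.
- Second, it has an error floor $\mathcal O(\xi)$ that more samples do not remove.

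In tabular problems, the span of the value function can replace the mixing time. We ask whether this is also possible for general parameterized policies, and at what price.

**2) Technical Challenges:** The policy gradient is an expectation under a stationary distribution, and without mixing the agents never sample from that distribution. A span bound makes average rewards converge quickly, but it gives no direct control of their derivatives. Finite differences avoid this problem at a cost polynomial in the dimension. The lower bound faces the opposite difficulty: the environment must hide gradient information for a long time while every value function stays bounded.

**3) Main Results and Contributions:** With the span and smoothness constants fixed, our results are as follows.

- We prove a policy gradient theorem without mixing. From any initial state, a time average over $H$ steps recovers $\nabla J$ up to $\tilde{\mathcal O}(H^{-1/2})$, in any dimension (Theorem 1).
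- We give a decentralized algorithm with no error floor. It uses $\tilde{\mathcal O}(\epsilon^{-3/2}\min\{\tau,1/\epsilon\}^{3/2})$ samples and $\mathcal O(D/\epsilon)$ communication rounds on a network of diameter $D$ (Theorem 3).
- We show that no algorithm can improve this sample complexity by more than logarithmic factors, even if it is centralized and has a simulator (Theorem 4). The cost of slow mixing therefore saturates at $\tau\approx1/\epsilon$.

Theorems 1–3 assume a Lipschitz score function, which is standard but is not assumed by Hairi et al. (2022). Without it, we obtain $\tilde{\mathcal O}(\epsilon^{-2}\min\{\tau,\sqrt m/\epsilon\})$ samples for $m$ parameters, still with no floor and no mixing requirement (Corollary 1).

## 2 RELATED WORK

**1) MARL Theory:** The networked model is due to Zhang et al. (2018), whose analysis is asymptotic. The closest work to ours is Hairi et al. (2022). Chen et al. (2022) obtained the same order in $\epsilon$ for discounted rewards. Zhang et al. (2026) analyzed localized actor-critic methods with average reward under uniform mixing. Jiang et al. (2022) used variance reduction for episodic decentralized problems.

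**2) Single-Agent RL:** For episodic problems, variance reduction gives the order $\epsilon^{-3/2}$ (Xu et al., 2020; Paczolay et al., 2026). The latter paper also proves a lower bound, in a black-box model that hides states and actions. We do not claim this exponent as new for fixed $\tau$.

For average rewards, Baxter & Bartlett (2001) controlled the bias of gradient estimates through mixing. Suttle et al. (2023) removed the need to know $\tau$, but their bound grows with it. The variance-reduced methods of Ganesh et al. (2025) depend on mixing and hitting times. Ganesh & Aggarwal (2025) allow periodic unichain models, with bounds that depend on hitting times. Zurek & Chen (2024) and Lee et al. (2026) treat weakly communicating models, in the tabular case. Our span condition is closely related to the reward averaging time of Dong et al. (2022). We know of no earlier dimension-free stationarity guarantee, and no matching lower bound, in which a span bound replaces mixing and hitting times.

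**3) Borrowed Techniques:** The actor uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). The doubling inequality in the proof of Theorem 1 comes from the theory of additive functionals (Peligrad & Utev, 2005). Corollary 1 uses Gaussian smoothing (Nesterov & Spokoiny, 2017). The lower bound builds on sequentially revealed hard functions (Carmon et al., 2020; Arjevani et al., 2023), reuse of memory as in pebbling arguments (Bennett, 1989), and antithetic multilevel differences (Blanchet & Glynn, 2015).

Table 1: Samples needed for squared gradient norm $\epsilon$. SA/MA: single/multi-agent. AR/DR: average/discounted reward.

| Paper | Problem | Dynamics | Floor | Sample complexity |
|---|---|---|---|---|
| Paczolay et al. (2026) | SADR | resets | no | $\mathcal O(\epsilon^{-3/2})$ |
| Suttle et al. (2023) | SAAR | $\tau<\infty$ | yes | $\tilde{\mathcal O}(\mathrm{poly}(\tau)\epsilon^{-2})$ |
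| Hairi et al. (2022) | MAAR | $\tau<\infty$ | yes | $\tilde{\mathcal O}(N^2\epsilon^{-2})$, times a factor $\Omega(\tau)$ |
| **This paper** | **MAAR** | bounded span, any $\tau\le\infty$ | no | $\tilde\Theta(\epsilon^{-3/2}\min\{\tau,1/\epsilon\}^{3/2})$ |

## 3 MULTI-AGENT REINFORCEMENT LEARNING WITHOUT MIXING

### 3.1 SYSTEM MODEL

**Definition 1** (Networked Multi-Agent MDP). There are $N$ agents on the vertices of a graph $\mathcal G$. At time $t$, all of them see a state $s_t$ from a finite set, and agent $i$ picks an action $a_t^i$ from a finite set. The next state and the rewards $r^1_{t+1},\dots,r^N_{t+1}$ are drawn from a law that depends only on $s_t$ and the joint action $a_t$. Agent $i$ sees only its own actions and rewards.

We write $P$ for the transition kernel, $\bar r_t=\frac1N\sum_ir_t^i$, and $\bar R(s,a)=\mathbb E[\bar r_{t+1}\mid s_t=s,a_t=a]$. The joint policy is $\pi_\theta(a|s)=\prod_i\pi^i_{\theta^i}(a^i|s)$, where $\theta=(\theta^1,\dots,\theta^N)\in\mathbb R^m$. It induces a state kernel $P_\theta$ and a mean reward $R_\theta(s)$. Its score is $\psi_\theta=\nabla_\theta\log\pi_\theta$, whose $i$-th block $\psi^i_\theta$ is known to agent $i$. The symbol $\mathbb E_{\theta,s}$ denotes expectation under $\pi_\theta$ with $s_0=s$.

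### 3.2 TECHNICAL ASSUMPTIONS

**Assumption 1.** All rewards lie in $[0,1]$.

**Assumption 2.** The graph $\mathcal G$ is connected, with diameter $D$.

The agents can then add up local vectors exactly in $2D$ rounds, by passing partial sums up a breadth-first spanning tree and the total back down.

**Assumption 3** (Bounded Span). There is $B\ge1$ such that, for each $\theta$, some scalar $J(\theta)$ and some function $V_\theta$ with values in $[0,B]$ satisfy

$$J(\theta)+V_\theta=R_\theta+P_\theta V_\theta. \tag{1}$$

Define the mixing time $\tau\in\{1,2,\dots,\infty\}$ as the least $t$ with $\|P_\theta^t(s,\cdot)-P_\theta^t(s',\cdot)\|_{TV}\le1/2$ for all $\theta,s,s'$. If $\tau<\infty$, then Assumption 3 holds with $B=2\tau$. The converse fails: the assumption allows periodic chains, and several recurrent classes with a common average reward.

Assumption 3 also follows from the assumptions of Hairi et al. (2022) when their critic is exact, with no uniform mixing. In that case $|V_\theta|$ is at most their bound $R_w$ on the critic weights, so one can take $B=\max\{1,2R_w\}$ after a shift.

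**Assumption 4.** The policies are positive and continuously differentiable, with $\|\psi_\theta(s,a)\|\le1$. The gradient $\nabla J$ is $L$-Lipschitz, where we take $L\ge B$.

**Assumption 5.** $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le\|\theta-\theta'\|$ for all $\theta,\theta',s,a$.

Assumption 4 corresponds to Assumption 6 of Hairi et al. (2022), which also bounds the joint score. Assumption 5 holds for Boltzmann policies with bounded features. Any finite constants in the two score bounds can be reduced to one by rescaling $\theta$. We need no critic features.

### 3.3 THE OBJECTIVE FUNCTION

Summing (1) along a trajectory gives

$$\Big|\mathbb E_{\theta,s}\sum_{t<h}\bar r_{t+1}-hJ(\theta)\Big|\le B\qquad\text{for all }s\text{ and }h. \tag{2}$$

Thus $J(\theta)\in[0,1]$ is the long-run average reward from every initial state. The agents seek $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$.

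### 3.4 A POLICY GRADIENT THEOREM WITHOUT MIXING

Define

$$Q_\theta(s,a)=\bar R(s,a)+\sum_{s'}P(s'|s,a)V_\theta(s'),\qquad g_\theta(s)=\sum_a\nabla\pi_\theta(a|s)\,Q_\theta(s,a).$$

The classical theorem says that, when $P_\theta$ has a unique stationary distribution $d_\theta$, the gradient $\nabla J(\theta)$ is the mean of $g_\theta$ under $d_\theta$ (Sutton et al., 1999). The next result makes no reference to $d_\theta$.

**Theorem 1** (Policy Gradient from Any Initial State). *Under Assumptions 1 and 3–5, for all $\theta$, all $s$ and every power of two $H$,*

$$\Big\|\frac1H\,\mathbb E_{\theta,s}\sum_{t<H}g_\theta(s_t)-\nabla J(\theta)\Big\|\le4(\log_2H+2)\sqrt{BL/H}.$$

The idea is that policies at distance about $H^{-1/2}$ are hard to tell apart in $H$ steps, and each of them satisfies (2). This constrains the time average of $g_\theta$, even if the state distribution is far from stationary.

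## 4 A DECENTRALIZED ALGORITHM

**1) The Critic Step:** The critic is a scalar estimate of the average reward. It is computed within a *probe*, which is a stretch of $3H$ consecutive steps of the trajectory.

---
**Algorithm 1: Probe at $\theta$ (agent $i$)**

1. Follow $\pi^i_{\theta^i}$ for $3H$ steps, indexed by $t=-H,\dots,2H-1$.
2. Set $\mu^i=\frac1H\sum_{t=-H}^{-1}r^i_{t+1}$ and $\hat\delta^i=\frac1H\sum_{t=H}^{2H-1}r^i_{t+1}-\mu^i$.
3. Set $S^i_\theta=\sum_{t=0}^{2H-1}\psi^i_\theta(s_t,a^i_t)$.
4. Obtain $\hat\delta=\frac1N\sum_j\hat\delta^j$ from the network.

**Output:** block $i$ of $Y(\theta)=\hat\delta\,S_\theta$.

---

We also need an estimate $Z(\theta,\theta')$ of $\nabla J(\theta)-\nabla J(\theta')$. If $\|\theta-\theta'\|\le H^{-1/2}$, the agents run one probe at $\theta$ and set

$$Z(\theta,\theta')=\hat\delta\,(S_\theta-WS_{\theta'}),\qquad W=\prod_{t=0}^{2H-1}\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)}. \tag{3}$$

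Here $\log W$ is a sum of one scalar per agent. If $\|\theta-\theta'\|>H^{-1/2}$, they run two probes and set $Z(\theta,\theta')=Y(\theta)-Y(\theta')$.

**2) The Actor Step:** Each agent stores and updates only its own blocks of $\theta_k$ and $v_k$.

---
**Algorithm 2: Decentralized policy ascent**

**Input:** $\theta_0$, horizon $H$, period $q$, batch sizes $n_0,n_1$, iteration count $T$.

For $k=0,\dots,T-1$:

1. If $q$ divides $k$, let $v_k$ be the average of $n_0$ successive outputs $Y(\theta_k)$.
2. Otherwise, let $v_k$ be $v_{k-1}$ plus the average of $n_1$ successive outputs $Z(\theta_k,\theta_{k-1})$.
3. Set $\theta_{k+1}=\theta_k+v_k/(2L)$.

**Output:** $\theta_{\hat T}$, with $\hat T$ uniform on $\{0,\dots,T-1\}$.

---

An iteration needs at most two network sums. One computes $\|\theta_k-\theta_{k-1}\|^2$, and the other handles all probes of the batch together. No actions or parameters are transmitted, and the trajectory is never reset.

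## 5 THEORETICAL CONVERGENCE ANALYSIS

This section states the guarantees for both steps and then the lower bound. All proofs are in the appendix.

### 5.1 ANALYSIS OF THE CRITIC STEP (ALGORITHM 1)

Let $H$ be a power of two. Set $\beta_H=4(\log_2H+3)\sqrt{BL/H}$. If $H\ge\tau$, replace this value by $20B\,2^{-H/\tau}$ whenever the latter is smaller.

**Theorem 2** (Bias and Variance of a Probe). *Under Assumptions 1–5, there is an absolute constant $c_1$ such that, conditionally on any history,*

$$\|\mathbb EY(\theta)-\nabla J(\theta)\|\le\beta_H,\qquad \mathbb E\|Y(\theta)\|^2\le c_1B^2,$$

$$\|\mathbb EZ(\theta,\theta')-\nabla J(\theta)+\nabla J(\theta')\|\le2\beta_H,\qquad \mathbb E\|Z(\theta,\theta')\|^2\le c_1B^2H\|\theta-\theta'\|^2.$$

### 5.2 ANALYSIS OF THE OVERALL ALGORITHM (ALGORITHM 2)

**Theorem 3** (Convergence Rate and Sample Complexity). *Under Assumptions 1–5, Algorithm 2 with $n_1=\lceil c_1B^2Hq/L^2\rceil$ satisfies*

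$$\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le\frac{4L}T+\frac{2c_1B^2}{n_0}+8q^2\beta_H^2. \tag{4}$$

*Let $\epsilon\in(0,1]$, $T=\lceil12L/\epsilon\rceil$ and $n_0=\lceil6c_1B^2/\epsilon\rceil$. Each of the following choices gives $\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le\epsilon$ in $\mathcal O(DL/\epsilon)$ communication rounds.*

*(a) For any $\tau\le\infty$, take $q=1$ and the least power of two $H$ with $4(\log_2H+3)\sqrt{BL/H}\le\sqrt\epsilon/5$. The number of samples is*

$$\mathcal O\big(B^3L^2\epsilon^{-3}\log^2(2L/\epsilon)\big).$$

*(b) For $\tau<\infty$, take the least power of two $H\ge\tau\log_2(200L^2/\epsilon)$ and $q=\lceil L/\sqrt{H\epsilon}\rceil$. The number of samples is*

$$\tilde{\mathcal O}\big(B^2\tau^{3/2}\epsilon^{-3/2}+L\tau\epsilon^{-1}\big).$$

For fixed $B$ and $L$, the better choice uses $\tilde{\mathcal O}(\epsilon^{-3/2}\min\{\tau,1/\epsilon\}^{3/2})$ samples. Choice (a) needs no knowledge of $\tau$.

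In Hairi et al. (2022), $\kappa\rho^t$ bounds the distance to stationarity, and the batch size carries the factor $1+2\sum_{t\ge1}\kappa\rho^t\ge\tau/2$. Their sample bound is therefore at least of order $\tau\epsilon^{-2}$. For fixed $B$ and $L$, ours never exceeds this order, up to logarithms. It is smaller by the factor $\sqrt{\tau\epsilon}$ when $\tau<1/\epsilon$, and by the factor $1/(\tau\epsilon)$ when $\tau>1/\epsilon$.

**Corollary 1** (No Lipschitz Score). *Under Assumptions 1–4 alone, a variant of Algorithm 2 achieves $\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le\epsilon$ with $\tilde{\mathcal O}(B^2L\epsilon^{-2}\min\{\tau,BL\sqrt m/\epsilon\})$ samples and $\mathcal O(DL/\epsilon)$ rounds.*

### 5.3 A MATCHING LOWER BOUND

**Theorem 4** (Optimality for Every Mixing Time). *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ and $\tau\in\{1,2,\dots,\infty\}$, there is a finite family of problems such that:*

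- *all of them have the same $\mathcal O(\log^2(1/\epsilon))$ agents, policy class and transition kernel;*
- *Assumptions 1–5 hold with $B=L=1$;*
- *every policy induces an irreducible aperiodic chain, and the mixing time is at most $\tau$;*
- *any algorithm that achieves $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ on the whole family needs a sample budget of at least*

$$\frac{\epsilon^{-3/2}\min\{\tau,1/\epsilon\}^{3/2}}{\log^c(1/\epsilon)}.$$

*This holds even if the algorithm is centralized, knows the kernel, and may choose the state and action of every sample.*

## 6 CONCLUSION AND DISCUSSION

We showed that a span bound can replace ergodicity in decentralized average-reward MARL. Without mixing, the optimal sample complexity is $\tilde\Theta(\epsilon^{-3})$, and mixing helps only when $\tau$ is below about $1/\epsilon$. Our bounds are tight in $\epsilon$ and $\tau$ for fixed $B$ and $L$. We do not claim optimal dependence on $B$ and $L$, which can themselves grow with $\tau$. We also leave open how to adapt to an unknown $\tau$, and whether the factor $\sqrt m$ in Corollary 1 is necessary.

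# A APPENDIX

We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letter $c$ denotes a positive absolute constant that may change between occurrences. When $\theta$ is fixed, we drop it from $J,V,Q,g$ and set

$$\psi_t=\psi_\theta(s_t,a_t),\qquad \delta_t=\bar r_{t+1}-J+V(s_{t+1})-V(s_t).$$

Under $\pi_\theta$, both are martingale differences for the natural filtration, with $\|\psi_t\|\le1$ and $|\delta_t|\le2B$.

We use the following consequence of Burkholder (1988). For martingale differences $x_t$ in a Euclidean space and $p\ge2$,

$$\Big\|\sum_tx_t\Big\|_p\le(p-1)\Big(\sum_t\|x_t\|_p^2\Big)^{1/2}. \tag{5}$$

## A.1 A SUPPORTING LEMMA

**Lemma 1.** *Let Assumptions 1, 3 and 4 hold. Fix $\theta,\theta',s$ and $h\ge1$, and put $u=\|\theta'-\theta\|$. Moments in (a)–(c) are taken under $\mathbb E_{\theta,s}$.*

*(a) $\|\sum_{t<h}\psi_t\|_2\le\sqrt h$ and $\|\sum_{t<h}\psi_t\|_8\le7\sqrt h$.*

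*(b) $\|\frac1h\sum_{t<h}\bar r_{t+1}-J(\theta)\|_8\le15B/\sqrt h$.*

*(c) The ratio $W_h=\prod_{t<h}\pi_{\theta'}(a_t|s_t)/\pi_\theta(a_t|s_t)$ satisfies $\|W_h-1\|_2^2\le e^{hu^2}-1$. If $hu^2\le2$, then $\|W_h-1\|_8\le cu\sqrt h$.*

*(d) With $\Delta(s)=\sum_a(\pi_{\theta'}-\pi_\theta)(a|s)Q_\theta(s,a)$,*

$$\Big|\mathbb E_{\theta',s}\sum_{t<h}\Delta(s_t)-h\big(J(\theta')-J(\theta)\big)\Big|\le2B.$$

*Moreover, $\|g_\theta\|\le B$ and $J$ is $B$-Lipschitz.*

*Proof.* Part (a) follows from (5). So does (b), since $\sum_{t<h}(\bar r_{t+1}-J)=\sum_{t<h}\delta_t+V(s_0)-V(s_h)$.

(c) Each factor $w_t$ of $W_h$ lies in $[e^{-u},e^u]$ and has conditional mean one. Its conditional second moment is thus at most $1+\sinh^2u\le e^{u^2}$, which proves the first claim.

The conditional mean of $\log w_t$ is nonpositive. Hoeffding's lemma therefore bounds the conditional eighth moment of $w_t$ by $e^{32u^2}$. If $hu^2\le2$, then $\|W_t\|_8\le e^8$ for $t\le h$, and $|w_t-1|\le3u$. Apply (5) to $W_h-1=\sum_{t<h}W_t(w_t-1)$.

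(d) By (1), the conditional mean of $\delta_t$ under $\pi_{\theta'}$ is $\Delta(s_t)$. Sum over $t$, telescope the terms in $V_\theta$, and apply (2) at $\theta'$. This gives the displayed bound.

Since $Q\in[0,2B]$, we may replace $Q$ by $Q-B\in[-B,B]$ in both $g$ and $\Delta$. Also $\sum_a\|\nabla\pi_\theta(a|s)\|\le1$. Hence $\|g\|\le B$ and $|\Delta|\le Bu$. Dividing the displayed bound by $h$ and letting $h\to\infty$ gives $|J(\theta')-J(\theta)|\le Bu$. ∎

## A.2 PROOF OF THEOREM 1

Fix $\theta$ and let $X_h=\sum_{t<h}(g(s_t)-\nabla J(\theta))$. For $h=2^j$, define

$$b_j=h^{-1/2}\max_s\|\mathbb E_{\theta,s}X_h\|,\qquad \sigma_j=h^{-1/2}\max_s\big(\mathbb E_{\theta,s}\|X_h\|^2\big)^{1/2}.$$

Lemma 1(d) gives $\sigma_0\le2B$. We bound each sequence in terms of the other.

*Step 1: the mean under a nearby policy.* Let $e$ be a unit vector and $\theta'=\theta+ue$ with $u>0$. Since $\nabla\pi=\pi\psi$, Assumptions 4 and 5 give

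$$\sum_a\|\nabla\pi_\vartheta(a|s)-\nabla\pi_\theta(a|s)\|\le2\|\vartheta-\theta\|\qquad\text{for all }\vartheta.$$

Integrating along the segment from $\theta$ to $\theta'$ yields $|\Delta(s)-u\langle e,g(s)\rangle|\le Bu^2$. Smoothness gives $|J(\theta')-J(\theta)-u\langle e,\nabla J(\theta)\rangle|\le Lu^2/2$. Insert both bounds in Lemma 1(d) and divide by $u$. As $B\le L$,

$$|\mathbb E_{\theta',s}\langle e,X_h\rangle|\le\frac{2B}u+\frac32Lhu. \tag{6}$$

*Step 2: return to the original policy.* Take $u=x/\sqrt h$ with $0<x\le1$. By Cauchy–Schwarz and Lemma 1(c),

$$|\mathbb E_{\theta,s}\langle e,X_h\rangle-\mathbb E_{\theta',s}\langle e,X_h\rangle|\le\|W_h-1\|_2\,\|X_h\|_2\le\sqrt2\,x\,\sigma_j\sqrt h.$$

Combine this with (6) and maximize over $e$ and $s$. We obtain $b_j\le2B/x+\frac32x(L+\sigma_j)$. Put $y_j=\sqrt{L+\sigma_j}$ and choose $x=\sqrt B/y_j\le1$. Then

$$b_j\le4\sqrt B\,y_j. \tag{7}$$

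*Step 3: double the horizon.* Write $X_{2h}=X_h+X_h'$. By the Markov property at time $h$, we have $\mathbb E\|X'_h\|^2\le h\sigma_j^2$ and $\mathbb E\langle X_h,X'_h\rangle\le h\sigma_jb_j$. Hence $\sigma_{j+1}^2\le\sigma_j^2+\sigma_jb_j$, and so $\sigma_{j+1}\le\sigma_j+b_j/2$. With (7),

$$y_{j+1}^2\le y_j^2+2\sqrt B\,y_j\le(y_j+\sqrt B)^2.$$

Since $y_0\le2\sqrt L$, it follows that $y_j\le(j+2)\sqrt L$. Now (7) gives $b_j\le4(j+2)\sqrt{BL}$, which is the theorem. ∎

## A.3 PROOF OF THEOREM 2

*Bias of $Y$.* Condition on the history up to time $0$ of the probe, and let $s=s_0$. The baselines $\mu^i$ are then fixed, and $S_\theta$ has mean zero. We may therefore replace their average by $J$ without changing $\mathbb EY$.

We have $\mathbb E[\delta_t\psi_{t'}]=0$ for $t\ne t'$, and $\mathbb E[\delta_t\psi_t]=\mathbb Eg(s_t)$. Consequently,

$$\mathbb EY=\frac1H\sum_{t=H}^{2H-1}\mathbb E_{\theta,s}\,g(s_t)+\frac1H\mathbb E_{\theta,s}\big[(V(s_H)-V(s_{2H}))S_\theta\big]. \tag{8}$$

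Apply Theorem 1 from the state $s_H$ to the first term. By Lemma 1(a), the second term has norm at most $B\sqrt{2/H}$. The bias is thus at most $4(\log_2H+3)\sqrt{BL/H}$.

Now suppose $\tau\le H$. Then $P_\theta^t$ contracts total variation distances and spans by the factor $2^{-\lfloor t/\tau\rfloor}$. The law of $s_t$ is within $4\cdot2^{-t/\tau}$ of $d_\theta$ in $\ell_1$. By the classical policy gradient theorem, the first term of (8) is within $4B2^{-H/\tau}$ of $\nabla J$.

For the second term, let $k_l(s)=\mathbb E_{\theta,s}[\psi_0V(s_l)]$ for $l\ge1$. Since $\psi_0$ is centered,

$$\|k_l(s)\|\le\tfrac B2\,2^{-\lfloor(l-1)/\tau\rfloor}\le B2^{-l/\tau}.$$

For $n\in\{H,2H\}$, we have $\mathbb E[V(s_n)S_\theta]=\sum_{t<n}\mathbb E\,k_{n-t}(s_t)$. Hence

$$\Big\|\mathbb E[V(s_n)S_\theta]-\sum_{l\ge1}\mathbb E_{d_\theta}k_l\Big\|\le(4n+2\tau)B2^{-n/\tau}.$$

The infinite sum cancels between $n=H$ and $n=2H$. So the second term of (8) has norm at most $16B2^{-H/\tau}$, and the bias is at most $20B2^{-H/\tau}$. This last bound does not use Assumption 5.

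*Second moment of $Y$.* Lemma 1 gives $\|\hat\delta\|_4\le30B/\sqrt H$ and $\|S_\theta\|_4\le7\sqrt{2H}$. Hence $\|Y\|_2\le cB$.

*Bounds for $Z$.* Let $u=\|\theta-\theta'\|$. If $u>H^{-1/2}$, both claims follow from those for $Y$.

Otherwise, condition again on the history up to time $0$. Multiplication by $W$ turns the law of the next $2H$ steps into their law under $\pi_{\theta'}$. Thus $\mathbb E[\hat\delta WS_{\theta'}]$ is the right side of (8) at $\theta'$, and the bias of $Z$ is at most $2\beta_H$.

Assumption 5 gives $\|S_\theta-S_{\theta'}\|\le2Hu$, so $\|S_{\theta'}\|_8\le c\sqrt H$. By Lemma 1(c),

$$\|S_\theta-WS_{\theta'}\|_4\le2Hu+\|1-W\|_8\|S_{\theta'}\|_8\le cHu.$$

Therefore $\|Z\|_2\le\|\hat\delta\|_4\cdot cHu\le cBu\sqrt H$. ∎

## A.4 PROOFS OF THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3.* Let $e_k=v_k-\nabla J(\theta_k)$ and $k_0=q\lfloor k/q\rfloor$. Subtract its conditional mean from each output used in iterations $k_0,\dots,k$. By Theorem 2, this writes $e_k$ as a sum of martingale differences plus a term of norm at most $2q\beta_H$. By orthogonality and $\theta_{l+1}-\theta_l=v_l/(2L)$,

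$$\mathbb E\|e_k\|^2\le8q^2\beta_H^2+\frac{2c_1B^2}{n_0}+\frac{c_1B^2H}{2L^2n_1}\sum_{l=k_0}^{k-1}\mathbb E\|v_l\|^2. \tag{9}$$

The last coefficient is at most $1/(2q)$.

Smoothness of $J$ and the identity $2\langle\nabla J(\theta_k),v_k\rangle=\|\nabla J(\theta_k)\|^2+\|v_k\|^2-\|e_k\|^2$ give

$$\|\nabla J(\theta_k)\|^2\le4L\big(J(\theta_{k+1})-J(\theta_k)\big)+\|e_k\|^2-\tfrac12\|v_k\|^2.$$

Take expectations, sum over $k<T$, and insert (9). Each $\mathbb E\|v_l\|^2$ enters through (9) fewer than $q$ times, so the negative terms absorb it. Since $J\in[0,1]$, we obtain (4).

With the stated $T$ and $n_0$, it remains to check that $q\beta_H\le\sqrt\epsilon/5$ and to count samples.

In case (a), the inequality holds by the choice of $H$. Moreover $H=\mathcal O(BL\epsilon^{-1}\log^2(2L/\epsilon))$, and the number of samples is $3HTn_0$.

In case (b), $q\le2L/\sqrt\epsilon$ and $\beta_H\le B\epsilon/(10L^2)$, so the inequality holds. Since $T/q\le13\sqrt{H/\epsilon}$, Step 1 uses $\mathcal O(B^2\sqrt H\epsilon^{-3/2})$ probes in total. Step 2 occurs only if $q>1$, in which case $q\le2L/\sqrt{H\epsilon}$. It then uses at most $2Tn_1=\mathcal O(L/\epsilon+B^2\sqrt H\epsilon^{-3/2})$ probes. Each probe takes $3H$ samples.

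In both cases there are at most $4DT$ communication rounds. ∎

*Proof of Corollary 1.* Take $q=1$. The proof of (4) then uses only the bias and second moment of $Y$.

If $\tau<\infty$, the bias bound $20B2^{-H/\tau}$ and the second moment bound hold without Assumption 5. Thus $H=\mathcal O(\tau\log(2B/\epsilon))$ suffices.

For general $\tau$, modify each probe as follows. Let $z,z'$ be independent standard Gaussian vectors, whose blocks the agents draw locally. Set $\nu^2=B/(LH\sqrt m)\le1/H$. Run the first $H$ steps at $\theta+\nu z'$. Run the other $2H$ steps, and evaluate their scores, at $\theta+\nu z$.

Condition on the history up to time $0$, and define $\tilde J(\vartheta)=\frac1H\mathbb E_{\vartheta,s_0}\sum_{t=H}^{2H-1}\bar r_{t+1}$. Then $\mathbb EY=\mathbb E\nabla\tilde J(\theta+\nu z)$, and $|\tilde J-J|\le B/H$ by (2). Gaussian integration by parts gives

$$\|\mathbb EY-\nabla J(\theta)\|\le\frac1\nu\big\|\mathbb E[(\tilde J-J)(\theta+\nu z)\,z]\big\|+L\nu\sqrt m\le\frac B{H\nu}+L\nu\sqrt m=2\sqrt{\frac{BL\sqrt m}H}.$$

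Since $J$ is $B$-Lipschitz, Gaussian concentration gives $\|J(\theta+\nu z)-J(\theta+\nu z')\|_4\le cB\nu$. With Lemma 1(b), we still have $\|\hat\delta\|_4\le cB/\sqrt H$, and hence $\|Y\|_2\le cB$. After enlarging $c_1$, the choice $H=\lceil100BL\sqrt m/\epsilon\rceil$ suffices. In both cases the number of samples is $3HTn_0$. ∎

## A.5 SUPPORTING LEMMAS FOR THEOREM 4

We first build a smooth function in low dimension whose stationary points can be found only by learning many secret keys in order. We then realize it as an average reward with bounded span. Symbols introduced from here on are local to the lower bound.

Fix a large integer $d$, and set

$$K=2^d,\qquad n=50d,\qquad M=(2d+1)n,\qquad N=2M.$$

The notation $\mathrm{poly}(d)$ means a bound $cd^c$ that is independent of the keys. Fix the following $C^\infty$ functions on $\mathbb R$, all with bounded first and second derivatives.

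- $\chi_0,\chi_1,\chi_2$ are nondecreasing, with values in $[0,1]$. We have $\chi_0(0.5)=0$ and $\chi_0'\ge1$ on $[0.6,0.9]$. Also $\chi_1(0.6)=0$, $\chi_1(0.7)=1$, $\chi_2(0.8)=0$ and $\chi_2(0.9)=1$.
- $\sigma$ is odd and nondecreasing, with $\sigma(2)\ge0.9$, $\sigma'\ge0.01$ on $[-3,3]$, and $\sigma=1$ on $[4,\infty)$.
- $\omega$ is even, with $\omega=0$ on $[0,2]$, $\omega'\ge0$ on $[2,3]$, and $\omega'=1$ on $[3,\infty)$.
- $\zeta$ is even, takes values in $[0,1]$, equals $1$ on $[0,5]$, and equals $0$ on $[6,\infty)$.
- $\phi$ is even, with $\phi(t+14)=-\phi(t)$. It has $\phi'=0$ on $[0,4]$, $\phi'\le0$ on $[4,5]$, and $\phi'=-1$ on $[5,7]$.

**The tree of keys.** Take a complete binary tree with $K$ leaves. Let $j(v)$ be the height of node $v$, with leaves at height $0$. Order the nodes in post-order (left subtree, right subtree, then the node), and let $v^-$ be the predecessor of $v$.

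Split $y\in\mathbb R^M$ into $2d+1$ *registers* of $n$ coordinates each. The root has its own register. At each height $j<d$, all left children share one register and all right children share another. Write $y_v$ for the register of $v$, and $j(l)$ for the height of the register containing coordinate $l$.

Each node has a key $\kappa_v\in\{\pm1\}^n$. Its agreement with the register is

$$\rho_v(y)=\frac1n\sum_{l=1}^n\kappa_{v,l}\,\sigma\big(y_{v,l}/2^{j(v)}\big)\in[-1,1].$$

For a leaf, put $E_v=1+\rho_v$. For a node of height $j\ge1$ with left child $v_1$ and right child $v_2$, put

$$E_v=U_{v_1}+\chi_2(\rho_{v_1})\big[U_{v_2}+\chi_2(\rho_{v_2})\,2^j(1+\rho_v)\big].$$

For every node of height $j\ge0$, put

$$U_v=2^j\chi_0(\rho_v)+\chi_1(\rho_v)(3j+2)2^j+(1-\chi_1(\rho_v))E_v.$$

Let $\Phi=U_{\rm root}$, viewed as a function of independent variables $(\rho_v)_v$. Finally, define

$$f(y)=\Phi(\rho(y))-\sum_{l=1}^M2^{j(l)}\omega\big(y_l/2^{j(l)}\big).$$

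Unwinding the recursion shows that, for each node $v$,

$$\Phi=A_vE_v+A_v'. \tag{10}$$

Neither $A_v$ nor $A'_v$ involves a strict descendant of $v$, and they involve $\rho_v$ only through $\chi_0,\chi_1,\chi_2$. The coefficient $A_v$ is a product of factors in distinct variables. It has a factor $1-\chi_1(\rho_x)$ for each node $x$ on the path from $v$ to the root, and a factor $\chi_2(\rho_x)$ for each left sibling $x$ of a node on that path.

**Lemma 2.** *(a) The first and second partial derivatives of $f$ are $\mathcal O(d)$, and $|f|\le\mathrm{poly}(d)K$ on $[-7K,7K]^M$.*

*(b) If $\rho_{\rm root}(y)<0.9$, then $\|\nabla f(y)\|\ge1/(100n)$.*

*(c) If $|y_l|\ge4K$, then $\partial_lf(y)=-\mathrm{sign}(y_l)$.*

*Proof.* By induction, $0\le E_v\le(3j+2)2^j$ and $0\le U_v\le(3j+3)2^j$ at height $j$. It follows that each $U_v$ is nondecreasing in every $\rho_w$.

We claim that, near any point, $U_v$ depends on at most one node per register. If $\rho_{v_1}<0.8$, then locally $E_v=U_{v_1}$. If $\rho_{v_1}>0.7$, then locally $U_{v_1}$ depends only on $\rho_{v_1}$, whose register is not used in the subtree of $v_2$. The claim follows by induction.

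(a) Let $w$ be a child of $v$. By (10), $\partial_w\Phi=A_v\,\partial_wE_v$. The quantity $\partial_wE_v$ is $\mathcal O(d2^{j(w)})$. So are its derivatives in the variables of $w$, of its sibling, and of $v$. No other node of height at least $j(w)$ appears in $E_v$. Hence

$$|\partial_w\Phi|+|\partial_{w'}\partial_w\Phi|=\mathcal O(d2^{j(w)})\qquad\text{whenever }j(w')\ge j(w).$$

For the root, this bound is immediate from the definition. The first and second partial derivatives of $\rho_w$ are $\mathcal O(2^{-j(w)})$. The chain rule and the claim above now give the derivative bounds. The bound on $|f|$ follows from the bound on $U_{\rm root}$.

(b) We show that if $\rho_v<0.9$, then some $w$ in the subtree of $v$ has $\rho_w<0.9$ and $\partial_wU_v\ge2^{j(w)}$. If $\rho_v\ge0.6$, take $w=v$ and use $\chi_0'\ge1$. Otherwise $\chi_1(\rho_v)=0$, and there are three cases.

- If $v$ is a leaf, or if $\rho_{v_1},\rho_{v_2}\ge0.9$, take $w=v$.
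- If $\rho_{v_1}<0.9$, apply induction to $v_1$.
- If $\rho_{v_1}\ge0.9>\rho_{v_2}$, apply induction to $v_2$.

Apply this at the root, and let $j=j(w)$. Since $\rho_w<0.9$, some coordinate of $y_w$ has $t:=\kappa_{w,l}y_{w,l}/2^j<2$. Node $w$ is the only node of its register on which $\Phi$ depends locally. Therefore

$$\kappa_{w,l}\frac{\partial f}{\partial y_{w,l}}\ge\frac{\sigma'(t)}n+\big(-\omega'(t)\big).$$

Both terms are nonnegative. The first is at least $1/(100n)$ if $t\ge-3$, and the second equals $1$ if $t<-3$.

(c) At such a coordinate, $\sigma'$ vanishes and $\omega'=\mathrm{sign}(y_l)$. ∎

**A bounded periodic version.** An average reward is bounded, so we must modify $f$ without creating stationary points that are easy to find.

For $z\in\mathbb R^N$, write $z_i=14Kk_i+y_i$ with $k_i\in\mathbb Z$ and $y_i\in[-7K,7K)$. At least $M$ of the integers $k_i$ have the same parity. By a fixed rule that depends only on the parities, choose such a parity $b\in\{0,1\}$ and a set $I$ of $M$ indices having it. Define

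$$F(z)=\Lambda K\sum_{i=1}^N\phi(z_i/K)+(-1)^bf(y_I)\prod_{i=1}^N\zeta(y_i/K).$$

By Lemma 2(a), the partial derivatives of the second term are at most $\mathrm{poly}(d)$ in absolute value. We take $\Lambda$ to be this bound plus one.

Say that $z$ *opens* $v$ if $\rho_v(y_I)>1/2$. Let $F^v$ be obtained from $F$ by replacing $\rho_v$ with $0$, so that $F^v$ does not depend on $\kappa_v$.

**Lemma 3.** *(a) $F$ is smooth and $28K$-periodic in each coordinate. Also $|F|,|F^v|\le\mathrm{poly}(d)K$ and $\|\nabla^2F\|\le\mathrm{poly}(d)$.*

*(b) If $z$ does not open the root, then $\|\nabla F(z)\|\ge1/(100n)$.*

*(c) Suppose $z$ does not open $v$. If $v$ is a leaf, then $|F(z)-F^v(z)|\le1$. For any $v$ with a predecessor, if $z$ does not open $v^-$ either, then $F(z)=F^v(z)$.*

*(d) For fixed $z$ and uniform $\kappa_v$, the probability that $z$ opens $v$ is at most $K^{-9}$.*

*Proof.* (a) The second term of $F$ vanishes near the cell boundaries, so $F$ is smooth. The bounds follow from Lemma 2(a) and the bound on $U_{\rm root}$.

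(b) If some $|y_i|\ge5K$, then $|\partial_iF|\ge1$ by the choice of $\Lambda$. Otherwise, for $i\in I$,

$$(-1)^b\partial_iF=\Lambda\phi'(y_i/K)+\partial_if(y_I).$$

If some $i\in I$ has $|y_i|\ge4K$, the two terms do not have opposite signs, and Lemma 2(c) gives $|\partial_iF|\ge1$. If there is no such $i$, the first term vanishes for all $i\in I$, and Lemma 2(b) applies.

(c) All of $\chi_0,\chi_1,\chi_2$ vanish at both $\rho_v$ and $0$. By (10), $\rho_v$ then enters $\Phi$ only linearly. For an internal node, its coefficient contains the factor $\chi_2(\rho_{v_2})$, and $v_2=v^-$. For a leaf, its coefficient is $A_v\in[0,1]$. The predecessor of a leaf is the left sibling of a node on its path to the root, so $A_v$ contains the factor $\chi_2(\rho_{v^-})$.

(d) Hoeffding's inequality gives the bound $e^{-n/8}\le K^{-9}$. ∎

**The MDP.** Let $h\le K$ be a power of four. Let $\lambda=d^{c_2}$, where $c_2$ is a sufficiently large absolute integer. Define

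$$G(x)=\frac{F(\sqrt h\,x/\lambda)}{\lambda K},\qquad \Pi=\frac{28K\lambda}{\sqrt h},\qquad \gamma=\frac{\sqrt h}{100n\lambda^2K}.$$

Then $G$ has the integer period $\Pi\ge28\sqrt K$. It satisfies $|G|\le\mathrm{poly}(d)/\lambda$ and $\|\nabla^2G\|\le L_G:=\mathrm{poly}(d)\,h/(\lambda^3K)$.

There are $N$ agents on any connected graph, each with one parameter. Put $\vartheta=\theta/\sqrt N$. In every state, agent $i$ plays $X^i\bmod\Pi$, where

$$X^i=\lfloor\vartheta^i+\eta+\eta'\rfloor.$$

Here $\eta$ is uniform on $[0,1]$ and $\eta'$ is standard logistic, both drawn afresh for each agent and step. Thus $\mathbb EX^i=\vartheta^i$ and $|X^i-\vartheta^i|\le1+|\eta'|$.

The state is the list of the last $h$ joint actions. Lift them to vectors $x_1,\dots,x_h\in\mathbb Z^N$, newest first, with $x_1\in[0,\Pi)^N$ and $x_t-x_1\in(-\Pi/2,\Pi/2]^N$. For $1\le j\le\log_2h$, let $u_j$ and $u'_j$ be the averages of the two halves of $x_1,\dots,x_{2^j}$. Set

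$$D_j=G\Big(\frac{u_j+u_j'}2\Big)-\frac{G(u_j)+G(u_j')}2,$$

$$R(s)=\frac12+G(x_1)+\sum_jD_j\,\mathbf 1\big\{\|u_j-u_j'\|_\infty\le d^22^{-j/2}\big\}. \tag{11}$$

In state $s$, all agents receive the same Bernoulli reward with mean $R(s)$. For large $c_2$, we have $R\in[1/4,3/4]$, also when $F$ is replaced by $F^v$.

**Lemma 4.** *For large $d$, this problem satisfies Assumptions 1–5 with $B=L=1$. Its chains are irreducible and aperiodic, with mixing time at most $h$. If $\sqrt h\,\vartheta/\lambda$ does not open the root, then $\|\nabla_\theta J\|\ge\gamma/(2\sqrt N)$.*

*Proof.* *Policies and mixing.* The logistic density $p$ satisfies $|p'|\le p$ and $|p''|\le p$. The probabilities of $X^i$ and of $X^i\bmod\Pi$ are integrals of shifts of $p$, so they satisfy the same inequalities in $\vartheta^i$. Each local score in $\vartheta^i$ is thus bounded by $1$, and its derivative is bounded by $2$. The scaling by $\sqrt N$ gives both score assumptions.

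All actions have positive probability, and after $h$ steps the state consists of $h$ independent fresh actions. This proves the claims about the chain.

*Span.* The function $V(s)=\sum_{t<h}(\mathbb E_{\theta,s}R(s_t)-J)$ solves (1). Since $|D_j|\le L_G\|u_j-u'_j\|^2/8$, the $j$-th summand of (11) is at most $L_GNd^42^{-j}$ in absolute value. It depends only on the newest $2^j$ actions, so it contributes to $V$ only at times $t<2^j$. Hence, for large $c_2$,

$$|V|\le2\|G\|_\infty+2L_GNd^5\le1/2.$$

Adding $1/2$ to $V$ gives Assumption 3 with $B=1$.

*The objective.* Let $X_1,\dots,X_h$ be independent copies of $X=(X^i)_i$, with average $\bar X$. Evaluate (11) on these vectors directly, without reduction modulo $\Pi$ and without the indicators. The expectation telescopes to $\frac12+\mathbb EG(\bar X)$.

This expression differs from the true mean reward by at most $1$. The two agree unless some $|X_t^i-\vartheta^i|\ge\Pi/4$ or some indicator is zero. By the logistic tail bound and Bernstein's inequality for sub-exponential variables, that event has probability at most

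$$2hNe^{1-\Pi/4}+2dNe^{-cd^2}\le K^{-10}.$$

Let $S$ be the score of $(X_1,\dots,X_h)$ in $\vartheta$. For a function $\Psi$ of these vectors with polynomial growth,

$$\nabla_\vartheta\mathbb E\Psi=\mathbb E[\Psi S],\qquad \nabla_\vartheta^2\mathbb E\Psi=\mathbb E[\Psi(SS^\top+\nabla S)]. \tag{12}$$

We have $\|S\|\le h\sqrt N$ and $\|\nabla S\|\le2h$. By (12), the gradient and Hessian of $J-\mathbb EG(\bar X)$ have norm at most $3Nh^2K^{-10}\le\gamma/4$.

Now fix a point $\vartheta_0$ and expand

$$G(\bar X)=G(\vartheta_0)+\langle\nabla G(\vartheta_0),\bar X-\vartheta_0\rangle+\Psi,\qquad|\Psi|\le\tfrac12L_G\|\bar X-\vartheta_0\|^2.$$

Since $\mathbb E\bar X=\vartheta$ for every $\vartheta$, the expectation of the affine part has gradient $\nabla G(\vartheta_0)$ and zero Hessian. At $\vartheta=\vartheta_0$, inequality (5) gives $\|\bar X-\vartheta_0\|_4\le c\sqrt{N/h}$ and $\|S\|_4\le c\sqrt{Nh}$. Applying (12) to $\Psi$, we get, for large $c_2$,

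$$\|\nabla_\vartheta\mathbb EG(\bar X)-\nabla G(\vartheta_0)\|\le\frac{cL_GN^{3/2}}{\sqrt h}\le\frac\gamma4,\qquad\|\nabla^2_\vartheta\mathbb EG(\bar X)\|\le cL_GN^2\le\frac12.$$

Thus $\|\nabla^2_\vartheta J\|\le1$ and $\|\nabla_\vartheta J-\nabla G\|\le\gamma/2$ everywhere. By Lemma 3(b), $\|\nabla G(\vartheta)\|\ge\gamma$ when $\sqrt h\,\vartheta/\lambda$ does not open the root. Passing from $\vartheta$ to $\theta$ finishes the proof. ∎

## A.6 PROOF OF THEOREM 4

Draw all keys independently and uniformly. Consider an algorithm with a budget of $T_*=\lfloor K^3/192\rfloor$ samples. Only the rewards carry information about the keys.

At time $t<T_*$, the mean reward is a linear combination of at most $3d+1$ values of $F$, plus a constant. Call their arguments the *queries* at time $t$. The queries and the coefficients are determined by the state, before the reward is drawn. At time $T_*$, count the point $\sqrt h\,\hat\theta/(\lambda\sqrt N)$ as one more query.

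Let $t_v$ be the first time a query opens $v$, with $t_v=\infty$ if none does. For the first leaf, set $t_{v^-}=0$. Let $\mathbb P^v$ be the law of the experiment with $F^v$ in place of $F$. Under $\mathbb P^v$, the queries are independent of $\kappa_v$. Lemma 3(d) therefore gives

$$\mathbb P^v(t_v\le T_*)\le(T_*+1)(3d+1)K^{-9}\le K^{-5}. \tag{13}$$

*Step 1: keys are opened in order.* Let $v$ have a predecessor. By Lemma 3(c), the reward laws under $\mathbb P$ and $\mathbb P^v$ agree at all times before $\min\{t_v,t_{v^-}\}$. Hence (13) implies

$$\mathbb P\big(t_v\le\min\{t_{v^-},T_*\}\big)\le K^{-5}.$$

There are fewer than $2K$ nodes. Outside an event of probability $2K^{-4}$, if the root is opened by time $T_*$, then all nodes are opened in post-order.

*Step 2: a leaf is rarely opened quickly.* Let $t_0=\lfloor K^2/48\rfloor$. Call a leaf $v$ *fast* if $t_v\le\min\{t_{v^-}+t_0,T_*\}$.

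Fix all keys. Stop the experiment at time $\min\{t_v,t_{v^-}+t_0,T_*\}$, after the queries but before the reward. The stopped experiment determines whether $v$ is fast.

Before time $t_{v^-}$, the reward means under $\mathbb P$ and $\mathbb P^v$ are equal. At each of the at most $t_0$ remaining steps, Lemma 3(c) and (11) show that they differ by at most $(1+2d)/(\lambda K)\le1/K$. Both means lie in $[1/4,3/4]$, so each such step contributes at most $6/K^2$ to the KL divergence.

By the chain rule, the divergence between the stopped laws is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Averaging over the keys and using (13),

$$\mathbb P(v\text{ is fast})\le\tfrac14+K^{-5}.$$

*Step 3: the root is rarely opened.* Suppose all nodes are opened in order by time $T_*$. Each leaf that is not fast has $t_v-t_{v^-}>K^2/48$, and these gaps sum to at most $T_*$. So at least $3K/4$ leaves are fast. Markov's inequality gives

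$$\mathbb P(t_{\rm root}\le T_*)\le2K^{-4}+\tfrac43\big(\tfrac14+K^{-5}\big)\le\tfrac12.$$

By Lemma 4, for some fixed choice of keys and an absolute constant $c_3$,

$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge\frac{\gamma^2}{8N}\ge\frac{2h}{d^{c_3}K^2}. \tag{14}$$

*Step 4: choice of parameters.* Put $\epsilon'=\epsilon\log_2^{c_3}(1/\epsilon)$. Let $h$ be the largest power of four not exceeding $\min\{\tau,1/\epsilon'\}$. Let $K=2^d$ be the largest power of two not exceeding $\sqrt{h/\epsilon'}$.

Then $h\le K\le1/\epsilon$, so $d\le\log_2(1/\epsilon)$. Also $K\ge\frac12(\epsilon')^{-1/2}$, so $d$ is large enough when $\epsilon_0$ is small. The right side of (14) is at least $2\epsilon$. A successful algorithm therefore needs a budget greater than

$$\lfloor K^3/192\rfloor\ge\frac{\epsilon^{-3/2}\min\{\tau,1/\epsilon\}^{3/2}}{\log^c(1/\epsilon)}.$$

Finally, $N=100d(2d+1)=\mathcal O(\log^2(1/\epsilon))$, and Lemma 4 gives the other properties of the family. ∎
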